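# Aliasing of hidden states in a seasonal hidden Markov model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rainfall generator of Touron (2017) is a hidden Markov model with $K$ states and a constant transition matrix. Its emission laws are rescaled by trigonometric polynomials of degree $d$ and period $T$. Its identifiability was stated under rank assumptions that put no condition on $T$. We show that an arithmetic condition is needed. Let $r$ be the largest divisor of $T$ not exceeding $K$. When $2d<T\le 2dr$, we construct two inequivalent parameters that satisfy all the assumptions and generate the same process. When $T>2dr$, the rank assumptions imply identifiability if $K\le5$. They also do so for every $K$ if the true transition matrix is reversible or has its strict row maxima on the diagonal. Under the rank assumptions alone, the largest period at which identifiability fails is exactly $2Kd$. For $T=365$, the largest admissible degree is $182$ for $2\le K\le4$, $36$ for $5\le K\le72$, and $2$ for $73\le K\le288$. Whether $T>2dr$ always suffices when $K\ge6$ is left open.

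## 1. Introduction

### 1.1 Context and motivation

Touron (2017) models daily rainfall with a homogeneous hidden Markov chain whose states each have their own annual cycle of intensity. The fitted states are read as weather types. This reading requires that the law of the observations determine the transition matrix and the seasonal curves. Theorem 1 of that paper asserts the strong consistency of the maximum likelihood estimator, with no condition linking $K$, $d$ and $T$.

For a single state, the condition needed is Nyquist's, $T>2d$. Hidden states create a second kind of aliasing. A wheel with identical spokes, filmed at a fixed rate, can appear to turn at the wrong speed. In the same way, rotating the labels of the hidden states by one step per day can turn one seasonal harmonic into another while keeping the chain homogeneous. We study how much seasonal detail the model can contain before this happens.

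### 1.2 Label switching in time

Under rank conditions, three consecutive observations identify a stationary hidden Markov model up to a permutation of its states (Allman et al., 2009; Gassiat et al., 2016). In a seasonal model, the same argument gives one permutation for each day of the period.

The proof in Touron (2017) compares the variances of state $k$ at times $1$ and $t$, and so assumes that these permutations agree. Touron (2019) recognizes that they may differ. For periodic transition matrices, he proves identifiability and consistency up to time-dependent permutations, and leaves their restriction by a parametric form to be studied model by model.

Labels that change across design points are a known obstacle in mixtures of regressions (Hennig, 2000; Grün and Leisch, 2008) and in the recovery of shuffled signals (Koka et al., 2024, 2025). The usual remedy is a pigeonhole argument: a candidate curve must follow one of the $K$ true curves at $T/K$ or more of the times. In our notation, Theorem 1 of Koka et al. (2025) asks for $T\ge K(2d+1)$. We borrow this argument. On its own, it does not use the homogeneity of the chain.

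### 1.3 Our contribution

Let

$$r=\max\{n:\ n\text{ divides }T,\ n\le K\}.$$

Theorem 1 below shows that identifiability fails whenever $2d<T\le2dr$. The consistency theorem of Touron (2017) is therefore false as stated, even up to a permutation of the states.

Theorems 2 and 3 give converses. They show that $T>2dr$ is the exact condition for at most five states, for two large classes of transition matrices with any number of states, and for certain periods with arbitrary invertible transitions. The gain over the pigeonhole bound can be large. With four states and $T=365$, that bound allows $45$ harmonics, whereas the exact limit is $182$.

The main idea is that homogeneity provides an operator on the space of curves that are trigonometric polynomials under both labellings. In the cases we treat, its eigenfunctions contain very few frequencies. The pigeonhole argument can then be applied to binomials and trinomials instead of polynomials of degree $d$.

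Section 2 states and proves the results. Section 3 applies them to calendar periods, and Section 4 describes the case that remains open.

## 2. Model

### 2.1 Model description

Fix integers $K\ge2$, $M\ge2$, $d\ge1$ and $T>2d$. Let $(X_t)_{t\ge1}$ be a stationary Markov chain on $\mathsf X=\{0,\dots,K-1\}$, with transition matrix $Q$ and marginal law $\pi$. Given the chain, the observations $Y_t$ are independent, and the law of $Y_t$ in state $k$ is

$$\nu_{k,t}=p_{k1}\delta_0+\sum_{m=2}^M p_{km}\,\mathcal E\!\left(\frac{\lambda_{km}}{s_k(t)}\right).$$

Here $\mathcal E(\lambda)$ is the exponential law of rate $\lambda$, and $0<\lambda_{k2}\le\dots\le\lambda_{kM}$. The seasonality $s_k$ is a real trigonometric polynomial of period $T$, degree at most $d$ and constant term $1$, which is positive at integer times.

The parameter $\theta$ consists of $Q$, the $p_{km}$, the $\lambda_{km}$ and the coefficients of the $s_k$. We write $\mathbb P^\theta$ for the law of $(Y_t)$. Two parameters are *equivalent* if they differ by a permutation of $\mathsf X$. A parameter is *identifiable* if every parameter with the same law is equivalent to it.

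We call $\theta$ *regular* if it satisfies the following conditions, which are Assumptions 1 to 4 of Touron (2017).

- **(A1)** $Q$ is irreducible and invertible.
- **(A2)** For every $k$, $\lambda_{k2}<\dots<\lambda_{kM}$ and $p_{km}>0$ for $m\ge2$.
- **(A3)** For every $t$, the $K$ laws $\nu_{k,t}$ are linearly independent.

We say that *the model is identifiable* if every regular parameter is. The competing parameter is never assumed to be regular.

Put $\zeta=e^{2\pi i/T}$, and let $\mathcal T_d$ be the space of functions $g(t)=\sum_{|l|\le d}\hat g(l)\zeta^{lt}$ on $\mathbb Z/T\mathbb Z$. The coefficients are unique because $T>2d$. We call $l$ a *frequency* of $g$ if $\hat g(l)\ne0$.

It is convenient to describe state $k$ by its *shape* and its *scale*,

$$c_k=\big((p_{km})_m,\ (\lambda_{km}/\lambda_{k2})_m\big),\qquad u_k(t)=s_k(t)/\lambda_{k2}.$$

The scale is an arbitrary positive element of $\mathcal T_d$, with constant coefficient $1/\lambda_{k2}$. Thus $(c_k,u_k)$ is a reparametrization of the emissions of state $k$, and $\nu_{k,t}$ depends only on $(c_k,u_k(t))$.

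### 2.2 Identifiability thresholds

**Theorem 1.** *Suppose that $T\le2dr$. There are regular parameters $\theta$ and $\theta'$, with positive transition probabilities and mixture weights, such that*

$$\mathbb P^\theta=\mathbb P^{\theta'},\qquad \operatorname{tr}Q-\operatorname{tr}Q'=r/2 .$$

*The matrix $Q$ is symmetric and has its strict row maxima on the diagonal.*

*Moreover, let $\Theta$ be any neighbourhood of $\{\theta,\theta'\}$. For every $n$ and every estimator $\hat\tau_n$ based on $Y_1,\dots,Y_n$,*

$$\sup_{\vartheta}\ \mathbb P^{\vartheta}\big(|\hat\tau_n-\operatorname{tr}Q_\vartheta|\ge r/5\big)\ge\tfrac12,$$

*where the supremum runs over the regular and identifiable parameters in $\Theta$.*

**Comments.** Equivalent parameters have the same trace, so no estimator is consistent at both $\theta$ and $\theta'$. The remaining assumptions of Touron (2017) are compactness and uniform bounds, and they hold on a small compact neighbourhood of the pair. The last assertion shows that deleting the non-identifiable parameters does not restore uniform consistency.

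For the converse we need a definition. A *symmetry* of $Q$ is a pair $(g,h)$ of permutations of $\mathsf X$ such that $Q(gk,hl)=Q(k,l)$ for all $k,l$. Let $\mathcal A(Q)$ be the space of real matrices that admit every symmetry of $Q$. We call $Q$ *untwisted* if $\mathcal A(Q)$ contains a permutation matrix.

**Lemma 1.** *An invertible matrix $Q$ is untwisted in each of the following cases.*

1. *The sum $\sum_kQ(k,\alpha k)$ is maximized by a unique permutation $\alpha$. This holds if $Q$ has its strict row maxima, or its strict column maxima, on the diagonal.*
2. *$K\le5$.*

**Theorem 2.** *Suppose that $T>2dr$. Every regular parameter whose transition matrix is untwisted or reversible is identifiable.*

The matrix $Q$ of Theorem 1 is both untwisted and reversible. Hence $T>2dr$ is necessary and sufficient within either class, for all $K$, $M$, $d$ and $T$.

The next result assumes nothing beyond regularity. We write $\varphi$ for Euler's function.

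**Theorem 3.** *Suppose that $T>2dr$. The model is identifiable in each of the following cases.*

1. *$T>2Kd$.*
2. *Every divisor $n\ge T/(2d)$ of $T$ has a prime factor larger than $K$ or satisfies $\varphi(n)>(K-1)^2$.*
3. *$T=pq$ for distinct primes $p,q$, and $K\le(p-1)(q-1)$.*

**Corollary 1.**

1. *If $K\le5$, the model is identifiable if and only if $T>2dr$.*
2. *For given $K$ and $d$, the largest period at which the model is not identifiable is $2Kd$.*
3. *For given $K$ and $T\ge3$, the model is identifiable for every $d<T/2$ if and only if $T$ has no prime factor $\le K$.*

*Proof.* The first statement combines Theorems 1 and 2 with Lemma 1. For the second, use Theorem 3(1), and note that $r=K$ when $T=2Kd$. For the third, if $T$ has no prime factor $\le K$, then $r=1$ and Theorem 3(2) applies. Otherwise $r\ge2$, and Theorem 1 applies to $d=\lceil T/4\rceil<T/2$. ∎

#### 2.2.1 Time-dependent labels

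The following lemma is the form taken here by Theorem 1 of Touron (2019). We include a proof based on a special case of the theorem of Kruskal (1977). Suppose that a three-way tensor is a sum of $K$ elementary tensors, and that each of the three families of factors is linearly independent. Then every decomposition into $K$ elementary tensors has the same terms, up to order.

**Lemma 2.** *Let $\theta$ be regular and $\mathbb P^{\theta'}=\mathbb P^\theta$. There are permutations $(\sigma_t)_{t\in\mathbb Z/T\mathbb Z}$ of $\mathsf X$ such that, for all $t,k,l$,*

$$Q'(k,l)=Q(\sigma_tk,\sigma_{t+1}l),\qquad \pi'_k=\pi_{\sigma_tk},\qquad c'_k=c_{\sigma_tk},\qquad u'_k(t)=u_{\sigma_tk}(t).\tag{1}$$

*If $\sigma_t$ does not depend on $t$, then $\theta'$ is equivalent to $\theta$.*

*Proof.* For $t\ge2$, the law of $(Y_{t-1},Y_t,Y_{t+1})$ is $\sum_k a_k\otimes\nu_{k,t}\otimes b_k$, where

$$a_k=\sum_j\pi_jQ(j,k)\nu_{j,t-1},\qquad b_k=\sum_lQ(k,l)\nu_{l,t+1}.$$

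The three families are linearly independent by (A1) and (A3). The parameter $\theta'$ gives a second decomposition. Since the last two factors are probability measures, Kruskal's theorem yields a permutation $\sigma_t$ with $\nu'_{k,t}=\nu_{\sigma_tk,t}$ and $b'_k=b_{\sigma_tk}$.

By (A3), the first of these equalities determines $\sigma_t$, which is therefore $T$-periodic. Comparing coefficients in the second gives the formula for $Q'$. Comparing the laws of $Y_t$ gives the formula for $\pi'$.

The measure $\delta_0$ and the exponential laws are linearly independent. So by (A2), the equality $\nu'_{k,t}=\nu_{\sigma_tk,t}$ forces the weights and the rates to agree. This gives the last two formulas in (1). The final assertion follows from (1). ∎

By (1), the pair

$$(\sigma_t\sigma_0^{-1},\ \sigma_{t+1}\sigma_1^{-1})\quad\text{is a symmetry of }Q\text{ for every }t.\tag{2}$$

In particular, a regular parameter is identifiable if the entries of $Q$ are pairwise distinct.

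#### 2.2.2 Construction of an alias

*Proof of Theorem 1.* Since $2d<T\le2dr$, we have $r\ge2$ and $h:=T/r\le2d$. Put $a=\lceil h/2\rceil$ and $b=a-h$, so that $|a|,|b|\le d$.

Give all states the same shape, with $p_{km}=1/M$ and $\lambda_{km}/\lambda_{k2}=m-1$. Define the scales by

$$u_k(t)=2+\cos\Big(1+\frac{2\pi at}{T}+\frac{2\pi k}{r}\Big)\quad(k<r),\qquad u_k(t)=k+2\quad(k\ge r).$$

Let $Q(k,l)=\frac12\mathbf 1_{l=k}+\frac1{2K}$. This defines $\theta$, which satisfies (A1) and (A2).

We check (A3). If $A,B\in2\pi\mathbb Q$ and $\cos(1+A)=\cos(1+B)$, then $A\equiv B\pmod{2\pi}$. Indeed, the alternative $2+A+B\in2\pi\mathbb Z$ contradicts the irrationality of $\pi$. Thus the $K$ numbers $u_k(t)$ are distinct for each $t$. Now $u_k(t)$ is the largest mean among the exponential components of $\nu_{k,t}$. In a nontrivial linear combination of the $\nu_{k,t}$, the exponential of largest mean therefore occurs in only one term and cannot cancel.

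Let $\gamma$ map $k$ to $k+1 \bmod r$ for $k<r$, and fix the other states. Set $X'_t=\gamma^tX_t$. This chain has uniform marginals, and its transition probabilities are

$$Q(\gamma^{-t}k,\gamma^{-t-1}l)=\tfrac12\mathbf 1_{l=\gamma k}+\tfrac1{2K}=:Q'(k,l).$$

They do not depend on $t$. Given $X'_t=k$, the observation $Y_t$ has the common shape and the scale $u'_k(t)=u_{\gamma^{-t}k}(t)$. For $k\ge r$ this scale is unchanged. For $k<r$, since $1/r=h/T$,

$$u'_k(t)=2+\cos\Big(1+\frac{2\pi bt}{T}+\frac{2\pi k}{r}\Big).$$

Hence $u'_k\in\mathcal T_d$, and $(X'_t,Y_t)$ is again a process of the model. Its parameter $\theta'$ is regular, because $Q'$ is a column permutation of $Q$ and the emission laws at each time have only been permuted. We have $\mathbb P^{\theta'}=\mathbb P^\theta$ and $\operatorname{tr}Q-\operatorname{tr}Q'=r/2$.

For the last assertion, perturb $Q$ and $Q'$ so that each has pairwise distinct entries, and keep the emissions fixed. Small perturbations are regular, lie in $\Theta$, and are identifiable by (2). Their traces differ by more than $2r/5$, so $\hat\tau_n$ cannot be within $r/5$ of both. For fixed $n$, the total variation distance $\eta$ between the two laws of $(Y_1,\dots,Y_n)$ tends to $0$ with the perturbation. One of the two error probabilities is at least $(1-\eta)/2$, which gives the bound. ∎

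#### 2.2.3 Curves that are smooth under both labellings

From now on, assume $T>2dr$. Fix a regular $\theta$, a parameter $\theta'$ with the same law, and the permutations of Lemma 2. We must show that $\sigma_t$ is constant.

For a function $f:\mathbb Z/T\mathbb Z\times\mathsf X\to\mathbb C$, put $f'(t,y)=f(t,\sigma_ty)$. Define

$$\mathcal S=\{f:\ f(\cdot,x)\in\mathcal T_d\text{ and }f'(\cdot,y)\in\mathcal T_d\text{ for all }x,y\}.$$

By (1), the function $u(t,x)=u_x(t)$ belongs to $\mathcal S$. For $f\in\mathcal S$, write

$$\Delta_{xy}f=f(\cdot,x)-f'(\cdot,y)\in\mathcal T_d .$$

Call $f$ *good* if each $\Delta_{xy}f$ either vanishes identically or has fewer than $T/K$ zeros in $\mathbb Z/T\mathbb Z$.

**Lemma 3.** *If $\mathcal S$ is spanned by good functions, then $\sigma_t$ is constant.*

*Proof.* Fix $y$. There is an $x$ such that $R=\{t:\sigma_ty=x\}$ has at least $T/K$ elements. Every $\Delta_{xy}f$ vanishes on $R$. It therefore vanishes identically for good $f$, and by linearity for $f=u$. Hence $u'_y=u_x$.

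Since $R$ is not empty, we also have $c'_y=c_x$. Thus $\nu_{\sigma_ty,t}=\nu'_{y,t}=\nu_{x,t}$ for every $t$, and (A3) gives $\sigma_ty=x$ for every $t$. ∎

The hypothesis $T>2dr$ is used through the next lemma.

**Lemma 4.** *For distinct $l,l'\in\{-d,\dots,d\}$, the order $n$ of $\zeta^{l-l'}$ divides $T$ and satisfies $n\ge T/(2d)$ and $n>K$. Consequently, $f\in\mathcal S$ is good if each $\Delta_{xy}f$ has at most two frequencies.*

*Proof.* We have $n=T/\gcd(l-l',T)\ge T/(2d)>r$. Since $n$ divides $T$, the definition of $r$ gives $n>K$. A function with exactly one frequency has no zero. A function with exactly two frequencies $l,l'$ vanishes only where $\zeta^{(l-l')t}$ takes one prescribed value. This happens at no more than $T/n<T/K$ points. ∎

We now use the homogeneity of the two chains.

**Lemma 5.** *For $B\in\mathcal A(Q)$, put $B'(y,z)=B(\sigma_0y,\sigma_1z)$ and*

$$U_Bf(t,x)=\sum_zB(x,z)f(t+1,z).$$

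*Then $(U_Bf)'(t,y)=\sum_zB'(y,z)f'(t+1,z)$. In particular, $U_B$ maps $\mathcal S$ into itself.*

*Proof.* By (2), $B(\sigma_ty,\sigma_{t+1}z)=B'(y,z)$ for every $t$. In the sum defining $U_Bf(t,\sigma_ty)$, replace the summation index $z$ by $\sigma_{t+1}z$. This gives the formula. Finally, $\mathcal T_d$ is a linear space invariant under translations. ∎

#### 2.2.4 Untwisted and reversible chains

*Proof of Theorem 2 when $Q$ is untwisted.* Take a permutation matrix $B\in\mathcal A(Q)$. Then $B'$ is also a permutation matrix. So there are permutations $\alpha,\alpha'$ with

$$U_Bf(t,x)=f(t+1,\alpha x),\qquad (U_Bf)'(t,y)=f'(t+1,\alpha'y).$$

The operator $U_B$ has finite order, so $\mathcal S$ is spanned by its eigenfunctions. Let $U_Bf=\omega f$.

If $x$ lies on a cycle of $\alpha$ of length $m\le K$, then $f(t+m,x)=\omega^mf(t,x)$. Every frequency $l$ of $f(\cdot,x)$ therefore satisfies $\zeta^{lm}=\omega^m$. Two distinct frequencies would give $\zeta^{(l-l')m}=1$, contrary to Lemma 4. Hence $f(\cdot,x)$ has at most one frequency.

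The same argument with $\alpha'$ applies to $f'(\cdot,y)$. Thus $f$ is good by Lemma 4, and Lemma 3 concludes. ∎

*Proof of Theorem 2 when $Q$ is reversible.* The matrix $C(k,l)=\pi_kQ(k,l)$ is symmetric and invertible. By (1), $C'(k,l):=C(\sigma_tk,\sigma_{t+1}l)$ does not depend on $t$. Put $\rho=\sigma_0^{-1}\sigma_2$. Symmetry gives

$$C(\sigma_{t+2}k,\sigma_{t+1}l)=C'(l,k)=C(\sigma_2k,\sigma_1l)=C'(\rho k,l)=C(\sigma_t\rho k,\sigma_{t+1}l).$$

The rows of $C$ are distinct, so $\sigma_{t+2}=\sigma_t\rho$.

Let $Vf(t,x)=f(t+2,x)$. Then $(Vf)'(t,y)=f'(t+2,\rho^{-1}y)$. Hence $V$ preserves $\mathcal S$, and $\mathcal S$ is spanned by eigenfunctions of $V$. Let $Vf=\omega f$, and fix $x,y$.

The frequencies of $f(\cdot,x)$ satisfy $\zeta^{2l}=\omega$. Since $K\ge2$, Lemma 4 shows that there is at most one. Let $m\le K$ be the length of the cycle of $\rho$ through $y$. The frequencies of $f'(\cdot,y)$ satisfy $\zeta^{2ml}=\omega^m$. By Lemma 4, the numbers $\zeta^{ml}$ with $|l|\le d$ are distinct, so there are at most two such frequencies.

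If $\Delta_{xy}f$ has at most two frequencies, the zero count in Lemma 4 applies. Otherwise it has exactly three: $l_0$ from $f(\cdot,x)$, and $l_1,l_2$ from $f'(\cdot,y)$. Put $\xi_j=\zeta^{l_j-l_0}$ for $j=1,2$. Let $N$ be the order of the group generated by $\xi_1$ and $\xi_2$, and let $n$ be the order of $\xi_1/\xi_2$. Then $n>K$, and $n$ divides both $N$ and $2m$.

If $N=n$, the three distinct numbers $1,\xi_1^m,\xi_2^m$ would all lie in $\{-1,1\}$. Therefore $N\ge2n>2K$.

An equation $a_0+a_1z_1+a_2z_2=0$ with nonzero coefficients has at most two solutions with $|z_1|=|z_2|=1$, since two circles with distinct centres meet at most twice. The map $t\mapsto(\xi_1^t,\xi_2^t)$ takes each of its values $T/N$ times. So $\Delta_{xy}f$ has at most $2T/N<T/K$ zeros. Thus $f$ is good, and Lemma 3 concludes. ∎

*Proof of Lemma 1.* The matrix of a permutation $\alpha$ lies in $\mathcal A(Q)$ if and only if $\alpha g=h\alpha$ for every symmetry $(g,h)$. In case 1, the permutation $h^{-1}\alpha g$ gives the same sum as $\alpha$, so it equals $\alpha$.

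In case 2, the group $G$ of symmetries acts on $\mathsf X$ in two ways, through $g$ and through $h$. We must show that these actions are isomorphic. By Burnside's theorem on marks (Burnside, 1911), two finite $G$-sets are isomorphic if every subgroup $L$ of $G$ fixes the same number of points in both.

The invertible matrix $Q$ intertwines the two permutation representations, so they have the same character. The two actions of $L$ therefore have the same kernel and the same number of orbits. For $K\le5$, they can have different numbers of fixed points only if their orbit sizes are

$$(3,1)\text{ and }(2,2),\qquad(3,1,1)\text{ and }(2,2,1),\qquad\text{or}\qquad(4,1)\text{ and }(3,2).$$

Let $\bar L$ be the quotient of $L$ by the common kernel. In the first two cases, $\bar L$ would be a $2$-group of order divisible by $3$. In the last case, $\bar L$ would be a subgroup of $\mathfrak S_3\times\mathfrak S_2$ of order divisible by $12$, and so would contain an element of order $6$. But it would also embed in $\mathfrak S_4$, which has no such element. ∎

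#### 2.2.5 Arbitrary invertible transitions

When $\mathcal A(Q)$ contains no permutation matrix, we use a rational matrix instead. We need Abel's criterion: for a prime $p$ and an element $z$ of a field $F$, the polynomial $X^p-z$ is irreducible over $F$ unless $z$ is a $p$-th power in $F$ (Lang, 2002, VI §9). Degrees below are over $\mathbb Q$.

**Lemma 6.** *Let $\mu_1,\mu_2,\mu_3$ be nonzero algebraic numbers.*

1. *Suppose that $\mu_1$ and $\mu_2$ have degree at most $K-1$, and that $\mu_1/\mu_2$ is a root of unity of order $n$. Then $\varphi(n)\le(K-1)^2$, and every prime factor of $n$ is at most $K$.*
2. *Suppose that $\mu_i/\mu_j$ is a root of unity of order $pq$ for all $i\ne j$, where $p,q$ are distinct primes. Then some $\mu_i$ has degree at least $(p-1)(q-1)$.*

*Proof.* (1) The field $\mathbb Q(\mu_1,\mu_2)$ contains a primitive $n$-th root of unity, which gives the first bound.

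Let $p$ be a prime dividing $n$. The numbers $\eta_i=\mu_i^{n/p}$, $i=1,2$, are distinct $p$-th roots of the same number $z$. Put $F=\mathbb Q(z)$. If $z$ is not a $p$-th power in $F$, then $\eta_1$ has degree at least $p$. If $z=y^p$ with $y\in F$, choose $i$ with $\eta_i\ne y$. Then $\eta_i/y\in\mathbb Q(\mu_i)$ is a primitive $p$-th root of unity. In both cases $p-1\le K-1$.

(2) Put $z=\mu_i^{pq}$ and $F=\mathbb Q(z)$. The $\mu_i^q$ are three distinct $p$-th roots of $z$, and the $\mu_i^p$ are three distinct $q$-th roots. If $z$ has a $p$-th root in $F$, fix one and discard the index $i$, if any, for which $\mu_i^q$ equals it. Do likewise with $p$ and $q$ exchanged. Some index remains. For that index, put $E=\mathbb Q(\mu_i)\supset F$.

If $z$ is both a $p$-th and a $q$-th power in $F$, then $E$ contains primitive $p$-th and $q$-th roots of unity. Its degree is then at least $(p-1)(q-1)$. If $z$ is neither, then both $p$ and $q$ divide $[E:F]$, so the degree is at least $pq$.

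Otherwise, say that $z$ is a $p$-th power but not a $q$-th power in $F$. Then $E$ contains $F_1=F(e^{2\pi i/p})$. If $X^q-z$ is irreducible over $F_1$, then $E$ has degree at least $q(p-1)$. If it is not, it has a root in $F_1$. Since it is irreducible over $F$ and $F_1/F$ is Galois, it splits in $F_1$. So $E$ again contains primitive $p$-th and $q$-th roots of unity. ∎

*Proof of Theorem 3.* In case 1, a nonzero element of $\mathcal T_d$ has at most $2d<T/K$ zeros. Every $f\in\mathcal S$ is then good, and Lemma 3 applies.

For the other cases, consider the matrices in $\mathcal A(Q)$ whose rows sum to $1$. They form an affine space defined by rational equations, and it contains the invertible matrix $Q$. Its rational points are dense, so it contains an invertible rational matrix $B$. Both $B$ and $B'$ are invertible and rational, and both have the eigenvalue $1$. All their eigenvalues are therefore nonzero algebraic numbers of degree at most $K-1$.

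The space $\mathcal S$ is spanned by generalized eigenfunctions of $U_B$. Let $f\in\mathcal S$ satisfy $(U_B-\omega)^Nf=0$, and write $f(t,\cdot)=\sum_{|l|\le d}\zeta^{lt}v_l$. Then $(\zeta^lB-\omega)^Nv_l=0$. So $\mu_l=\omega\zeta^{-l}$ is an eigenvalue of $B$ whenever $v_l\ne0$. By Lemma 5, the same holds for $f'$ and $B'$. Hence $\mu_l$ is nonzero and has degree at most $K-1$ for every frequency $l$ of every $\Delta_{xy}f$.

In case 2, Lemma 4 and Lemma 6(1) show that $\Delta_{xy}f$ cannot have two distinct frequencies. So $f$ is good.

In case 3, suppose first that $K<\max(p,q)$. Every divisor $n\ge T/(2d)$ of $T$ exceeds $r$, hence exceeds $K$. It then has a prime factor larger than $K$, and case 2 applies.

Suppose now that $K\ge\max(p,q)$. By Lemma 4, $\mu_l/\mu_{l'}$ has order $pq$ whenever $l\ne l'$. If $\Delta_{xy}f$ had three frequencies, Lemma 6(2) would give $K-1\ge(p-1)(q-1)$, contrary to the hypothesis. So it has at most two, and $f$ is good. In all cases Lemma 3 concludes. ∎

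**Remarks**

- The thresholds also hold for the discretized model of Touron (2017), in which only $0.1\lfloor10Y_t\rfloor$ is observed. Indeed, a linear combination of $\delta_0$ and exponential laws is determined by its masses on the half-lines $[j/10,\infty)$, $j\ge0$. Rounding is thus injective on such combinations, and hence on their tensor products. Two parameters have the same law after rounding if and only if they do before.
- Under compactness, positivity and integrability assumptions, the proof of Theorem 2 in Touron (2019) shows that the maximum likelihood estimator approaches the set of parameters having the true law. Under those assumptions and the hypotheses of Theorem 2 or 3 above, it is therefore strongly consistent up to a single permutation of the states.

## 3. Application to calendar periods

The table gives the largest degree $d$ for which the model is identifiable. It is valid for every $M\ge2$, with no restriction beyond (A1) to (A3). Each value equals $\lceil T/(2r)\rceil-1$, and Theorem 1 shows that every larger degree fails.

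| Period $T$ | States $K$ | Largest $d$ | Identifiability from |
|---|---|---|---|
| 12 | 2 | 2 | Corollary 1(1) |
| 12 | 3 to 5 | 1 | Corollary 1(1) |
| 24 | 2 | 5 | Corollary 1(1) |
| 24 | 3 | 3 | Corollary 1(1) |
| 24 | 4 to 5 | 2 | Corollary 1(1) |
| 24 | 6 to 11 | 1 | Theorem 3(1) |
| 52 | 2 to 3 | 12 | Corollary 1(1) |
| 52 | 4 to 12 | 6 | Theorem 3(2) |
| 52 | 13 to 25 | 1 | Theorem 3(1) |
| 365 | 2 to 4 | 182 | Corollary 1(1) |
| 365 | 5 to 72 | 36 | Theorem 3(2) |
| 365 | 73 to 288 | 2 | Theorem 3(3) |

For these four periods, even $d=1$ fails once $K$ reaches $6$, $12$, $26$ and $365$ respectively.

The model fitted to daily rainfall by Touron (2017) has $K=4$, $d=2$ and $T=365$. It lies well inside the identifiable range.

The same values of $K$ and $d$ fail for monthly data. There $r=4$, and the construction of Section 2.2.2 has $a=2$ and $b=-1$. Four persistent regimes with half-yearly cycles then generate exactly the same process as four regimes with yearly cycles that tend to follow one another in rotation. Both the persistence of the states and the period of their seasonality are ambiguous.

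## 4. Conclusion and future work

The identifiability theorem for the seasonal rainfall model cannot hold when $T$ has a divisor between $T/(2d)$ and $K$. This is the only obstruction for at most five states, for untwisted or reversible chains, and in the cases of Theorem 3. The aliases require an exact symmetry of the transition matrix, so they are not generic. By Theorem 1, they still rule out uniform consistency among the identifiable parameters near them.

We have not proved that $T>2dr$ is sufficient in every case. Invertible matrices that are not untwisted do exist. They come from group actions that have the same character without being isomorphic, a phenomenon known from Gassmann equivalence (Perlis, 1977). For example, let $N$ be the incidence matrix of the Fano plane and $J$ the matrix of ones. For $Q=(N+J)/10$, the space $\mathcal A(Q)$ is spanned by $N$ and $J$, and contains no permutation matrix.

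An alias with $T>2dr$ would require $K\ge6$, a transition matrix that is neither untwisted nor reversible, and a triple $(K,T,d)$ outside the scope of Theorem 3. For $T=365$, this leaves only $289\le K\le364$ with $d\le2$. We conjecture that no such alias exists for any period.
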